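# A Sharp Threshold for Human-Like Gameplay with Independent One-Step Regularized Search

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularized search (piKL) keeps each decision close to a human-like anchor policy. We ask whether entire games stay close to anchor play when several players search independently. We study finite games with perfect recall and payoffs in $[0,1]$, in which each player searches one step ahead using the anchor's exact action values.

Give the regularization coefficient $\lambda$ the *load* $\tanh^2(\theta/2)$, where $\theta+\sinh\theta=1/\lambda$. Suppose the players' loads sum to more than one. For any search rules that agree with piKL to first order, we construct cooperative hidden-information games in which the searchers produce, with constant probability, an event that is exponentially rare under the anchor. If the loads sum to less than one, an explicit rule in this class keeps the whole-game KL divergence below a constant independent of the game. For $N$ equal players the threshold is

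$$\lambda_N^*=\Big(\frac{2\sqrt N}{N-1}+\log\frac{\sqrt N+1}{\sqrt N-1}\Big)^{-1}.$$

In two-player zero-sum games of perfect information, the worst-case divergence of piKL is finite but doubly exponential in $1/\lambda$, while that of the new rule is at most exponential.

## 1 Introduction

Search regularized toward an imitation-learned policy has produced agents that are strong and predict humans well in chess, Go, Diplomacy and Hanabi (Jacob et al., 2022). These agents rely on models fitted to human games or to self-play of the imitation policy. It therefore matters whether search leads to situations that such games cover.

Theorem 1 of Jacob et al. bounds the divergence from the anchor by roughly $1/\lambda$ at one decision. Summed over a game, this bound grows with the game's length. Their Hanabi experiments suggest that more is true. Both players search while wrongly assuming that the partner follows the anchor, and the score still improves. The explanation they propose, which Hu et al. (2022) later rely on, is that regularization keeps trajectories near those of the anchor. We determine how far this explanation can be turned into a guarantee, for one-step search with exact anchor values and payoffs in $[0,1]$.

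In Section 3, we consider two-player zero-sum games of perfect information. Here piKL has a bound independent of the game's length, but the best such bound is $\exp((\frac12+o(1))\lambda e^{1/\lambda})$ as $\lambda\to0$. Replacing the exponential weight by Kimura's fixation weight gives a rule, **fixation search**, whose bound is $e^{1/\lambda}/4$.

Section 4 contains the main result. With hidden information, each searcher carries a load determined by its $\lambda$. If the loads sum to more than one, no rules with piKL's first-order response have a length-independent bound. In particular, changing the direction of the KL divergence, or using another smooth $f$-divergence of the same curvature, cannot help. If the loads sum to less than one, fixation search has such a bound in every finite game with perfect recall.

For $N$ equal players, the necessary regularization thus grows like $\sqrt N/4$. We also show that piKL itself has a length-independent bound once $\lambda\ge(1+\sqrt{N-1})/4$.

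## 2 Preliminaries

A **game** is a finite $N$-player extensive-form game with chance moves, perfect recall and terminal payoffs $u_i\in[0,1]$. An **anchor policy** $\tau$ assigns a full-support distribution to each information set $I$. A joint policy $\pi$ induces a distribution $P^\pi$ on terminal histories. We study the **whole-game divergence** $\mathrm{KL}(P^\pi\|P^\tau)$.

If player $i$ acts at $I$, its anchor values and scaled advantage are

$$Q(a)=\mathbb E_{P^\tau}[u_i\mid I,a],\qquad V=\sum_a\tau(a)Q(a),\qquad s(a)=\frac{Q(a)-V}{\lambda_i}.$$

A **search rule** maps $(\tau(\cdot\mid I),Q)$ to the distribution played at $I$. The **piKL** rule is

$$\pi(a)\propto\tau(a)e^{s(a)}. \tag{1}$$

This is the piKL-SPARTA rule of Jacob et al. with exact values. On turns with a single mover, it is also the limit of their one-ply piKL-Hedge search with the anchor's value function.

A rule is **$\lambda$-responsive** if, given two actions with anchor probabilities $\frac12$ and values $v\pm d$, it plays the better one with probability

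$$\frac12+\frac{d}{2\lambda}+o(d)\qquad\text{as }d\downarrow0,\text{ uniformly in }v.$$

This condition only fixes the meaning of $\lambda$. It holds for the maximizer of $\mathbb E_\pi Q-\lambda\,\mathbb E_\tau\, g(\pi/\tau)$ whenever $g$ is convex and $C^2$ near $1$ with $g''(1)=1$. Both directions of the KL divergence are of this form.

## 3 Perfect-Information Games: A Doubly Exponential Bound

### 3.1 Fixation Search

**Fixation search** with coefficient $\lambda$ plays

$$\pi(a)\propto\tau(a)\,\varphi(s(a)),\qquad \varphi(s)=\frac{2s}{1-e^{-2s}},\quad\varphi(0)=1. \tag{2}$$

The function $\varphi$ is the relative fixation probability of a rare mutant (Kimura, 1962).

The rule uses the same inputs as piKL. It equals piKL when there are two actions of equal anchor probability, so it is $\lambda$-responsive. As $\lambda\to0$ with $Q$ nonconstant, it tends to $\pi\propto\tau\,(Q-V)_+$, an anchored form of regret matching (Hart and Mas-Colell, 2000). Lemma 1 shows that each decision gains $\mathbb E_\pi Q-V\ge2\lambda\,\mathrm{KL}(\pi\|\tau)$.

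### 3.2 Whole-Game Divergence

**Theorem 1.** *(piKL can drift doubly exponentially far)* Consider two-player perfect-information games with $u_2=1-u_1$, where both players use the same rule and coefficient $\lambda$. Let $K(\lambda)$ be the supremum of $\mathrm{KL}(P^\pi\|P^\tau)$ over these games and their anchors.

1. For piKL, $K(\lambda)$ is finite for every $\lambda>0$, and $\log K(\lambda)=(\frac12+o(1))\lambda e^{1/\lambda}$ as $\lambda\to0$.
2. For fixation search, $K(\lambda)\le e^{1/\lambda}/4$.

In the lower bound, the trailing player always has a rare move that reverses the position. piKL finds it exponentially more often than the anchor does, so a game ends only after a doubly exponentially unlikely run of misses. Fixation search promotes such moves only linearly in their advantage. This removes one exponential, at the price of finding rare strong moves less often. The proof is in Appendix A.3.

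## 4 Imperfect-Information Games: The Exact Threshold

### 4.1 Background

Under the anchor, a player's value $V$ is a bounded martingale, and the player's own search pushes it upward. To keep deviating, the player must keep making observations that the anchor considers unlikely. The other players' deviations can supply those observations. The question is whether this feedback can sustain itself.

The answer depends on the **load**

$$w(\lambda)=\tanh^2(\theta/2),\qquad\text{where }\theta+\sinh\theta=1/\lambda. \tag{3}$$

It decreases continuously from $1$ to $0$ as $\lambda$ grows, and $w(\lambda)\sim1/(16\lambda^2)$ for large $\lambda$. Informally, it is the largest share of a long game's divergence that one fixation searcher can be made to contribute.

### 4.2 A Lower Bound for Every Responsive Rule

**Theorem 2.** *(Total load above one)* Suppose each player $i$ uses a $\lambda_i$-responsive rule and $\sum_iw(\lambda_i)>1$. There are constants $c,C>0$, depending only on the rules, with the following property. For every $H$ there is a common-payoff game with at most $H$ rounds, two actions per decision and uniform anchors, in which

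$$P^\pi(\text{round }H\text{ is played})\ge c,\qquad P^\tau(\text{round }H\text{ is played})\le Ce^{-cH}.$$

In particular, $\mathrm{KL}(P^\pi\|P^\tau)=\Omega(H)$. The same holds with constant-sum payoffs.

Each player acts at most once per round, so summing the per-decision bounds already gives the right order in $H$. Anchor games have bounded expected length, while with constant probability the searchers play for as long as the game allows.

### 4.3 A Matching Upper Bound

Call a profile of rules **stable** if there are constants $c,C>0$ such that, for every game, anchor and event $E$,

$$\mathrm{KL}(P^\pi\|P^\tau)\le C\qquad\text{and}\qquad P^\pi(E)\le C\,P^\tau(E)^c.$$

For example, $E$ may be the event of meeting a position that a learned model evaluates badly. Stability says that if this is rare in anchor play, it is also rare under search, however long the game is.

**Theorem 3.** *(Total load below one)* Fixation search with coefficients $\lambda_1,\dots,\lambda_N$ is stable if $\sum_iw(\lambda_i)<1$.

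Players who follow the anchor can be treated as chance and carry no load. Theorems 2 and 3 determine, up to its boundary, the set of coefficients at which responsive search can be stable. Solving $Nw(\lambda)=1$ gives the threshold $\lambda_N^*=\sqrt N/4+O(N^{-1/2})$ stated in the abstract.

**Theorem 4.** *(piKL is asymptotically optimal for many players)* Let $z_i=(e^{1/\lambda_i}-1)/\lambda_i$. Then piKL is stable if $\sum_i z_i/(16+z_i)\le1$. For $N\ge2$, this holds whenever every $\lambda_i\ge(1+\sqrt{N-1})/4$. For $N=2$, piKL is stable whenever $\lambda_1,\lambda_2\ge0.4$.

| Searchers $N$ | 2 | 3 | 5 | 7 |
|---|---|---|---|---|
| Optimal threshold $\lambda_N^*$ (rounded) | 0.218 | 0.328 | 0.481 | 0.596 |
| Sufficient for piKL | 0.400 | 0.604 | 0.750 | 0.863 |

On Hanabi's 25-point scale, the two-player entries become about $5.4$ and $10$. Jacob et al. report self-play at $\lambda\in\{0.5,1,2,5,10\}$. With exact values, the last setting is stable, and no responsive rule is stable at any of the others. These are statements about all games with that payoff range. They do not say that Hanabi itself exhibits the failure.

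## 5 Related Work

### 5.1 Regularized Search and Learning

The closest work is the per-decision bound and the Hanabi study of Jacob et al. (2022), which builds on SPARTA (Lerer et al., 2020). Bakhtin et al. (2023) allow a distribution over coefficients and prove regret and last-iterate guarantees for a single stage game.

Sokota et al. (2024) identify rule (1) with a mirror descent step. They show that it improves a common-payoff policy when $1/\lambda$ is small enough for the given game and policy. Cen, Chen and Chi (2022) give explicit step sizes for simultaneous exponential updates in one-shot potential games. More recent work studies exploitability under test-time updates (Kubicek, Lisy and Sandholm, 2026) and offline learning of regularized equilibria (Chen et al., 2026).

These results concern payoffs or convergence. We know of no earlier length-independent guarantee, or impossibility result, for the trajectories of several searchers with different information.

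### 5.2 Techniques

For a single filtration, the classical analogue of stability is the reverse Hölder inequality for exponentials of BMO martingales (Kazamaki, 1994). Our potentials follow Burkholder's (1984) method for sharp martingale inequalities. Bounding a player's total surprise by the entropy chain rule is familiar from reputation theory (Gossner, 2011). Closing the loop between players is a small-gain argument in the sense of Zames (1966). Fixation probabilities have previously been used to rank agents (Omidshafiei et al., 2019).

## 6 Conclusion

For independent one-step search with exact anchor values, responsive rules can be stable when the loads sum to less than one, and cannot be when they sum to more. Jacob et al. asked whether search can be regularized better than by the KL divergence. For whole-game closeness, Theorem 2 limits every responsive alternative, and fixation search reaches that limit.

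We have not settled the case of total load exactly one, and we only bracket the threshold of piKL itself. The constants $c$ and $C$ are not optimized, and fixation search has not been tested empirically. Our results do not cover deeper tree search, equilibrium search with simultaneous moves, or rules that stop searching after spending a divergence budget.

## A Proofs

### A.1 Known results

We use the chain rule, convexity, data processing and Pinsker's inequality for the KL divergence. We also use the Gibbs inequality

$$\mathbb E_\mu Y\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^Y. \tag{4}$$

If $\pi=\tau g/Z$ with $g>0$ and $Z=\mathbb E_\tau g$, then $Z\log Z\ge Z-1$ gives

$$Z\,\mathrm{KL}(\pi\|\tau)\le\mathbb E_\tau[g\log g-g+1]. \tag{5}$$

Throughout, $L=1/\lambda$. At a decision we write $X=LQ(a)$ and $x=LV$, so that $s=X-x$ and $\mathbb E_\tau s=0$.

### A.2 Bounding the divergence of one decision

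We look for functions $f$ and constants $m>0$ such that every decision satisfies

$$\mathbb E_\pi f(X)-f(x)\ge m\,\mathrm{KL}(\pi\|\tau). \tag{6}$$

Both rules are invariant under translating the values, so $f$ may be defined on any interval of length $L$.

**Lemma 1.** Fixation search satisfies $\mathbb E_\pi s\ge2\,\mathrm{KL}(\pi\|\tau)$. It satisfies (6) for every $C^2$ function with $f''+2f'\ge m$.

*Proof.* Let $u=1/\varphi(s)=\int_0^1e^{-2st}dt$ and $D(s)=(1-u)s/2+\log u+1-u$. For $s\ne0$ we have $u'=(1-u)/s-2u$, and hence

$$D'(s)=su+\frac{(1-u)^2}{su}-2(1-u)=\frac{(su-1+u)^2}{su}.$$

This has the sign of $s$, and $D(0)=0$, so $D\ge0$. Multiplying by $\varphi$ gives $\varphi\log\varphi-\varphi+1\le(\varphi-1)s/2$. The first claim follows from (5) and $\mathbb E_\tau s=0$.

The identity $\varphi(s)e^{-2s}=\varphi(s)-2s$ gives $\mathbb E_\pi e^{-2X}=e^{-2x}$. As a function of $z=e^{-2x}$, the quantity $f(x)-mx/2$ has second derivative $(f''+2f'-m)/(4z^2)\ge0$. Jensen's inequality therefore gives $\mathbb E_\pi f(X)-f(x)\ge\frac m2\mathbb E_\pi s$, and (6) follows from the first claim. ∎

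For piKL, let $\kappa(s)=(e^s-1)/s$ with $\kappa(0)=1$. This function is positive and increasing. For $f$ that is $C^1$ and piecewise $C^2$, and with $s=y-x$, define

$$\Psi_y(x)=f(x)+f'(x)se^{-s}+m(s-1+e^{-s}).$$

Then $\Psi_y(y)=f(y)$, and wherever $f''$ exists,

$$\Psi_y'(x)=se^{-s}\big[f''(x)+f'(x)-(m-f'(x))\kappa(s)\big]. \tag{7}$$

**Lemma 2.** piKL satisfies (6) if $\Psi_y(x)\le f(y)$ for all $x,y$. This holds, in particular, if the bracket in (7) is always nonnegative.

*Proof.* The hypothesis rearranges to

$$e^s(f(y)-f(x))-f'(x)s\ge m(se^s-e^s+1).$$

Set $y=X$, average under $\tau$ and apply (5). If the bracket is nonnegative, then $\Psi_y$ is nondecreasing for $x<y$ and nonincreasing for $x>y$, so its maximum is $f(y)$. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** Track $x=L(V_1-\frac12)\in[-L/2,L/2]$, where $V_1$ is Player 1's anchor value at the current history. Player 2's centered value is $-x$.

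Suppose $f$ is even, convex and satisfies (6) with $m=1$. Then (6) applies to both players, and chance moves do not decrease $\mathbb Ef$. Telescoping and the chain rule give $K(\lambda)\le\max f-\min f$.

For fixation search, take $f(x)=(e^{2|x|}-1-2|x|)/4$. It satisfies $f''=1+2|f'|$, so Lemma 1 gives part 2.

For piKL, let $\omega(d)=\int_0^d(1+\kappa(2z))\,dz$. Define $f$ by $f(0)=0$ and

$$f'(x)=e^L\operatorname{sign}(x)\big(e^{\omega(|x|)}-1\big).$$

Then $f''=(1+\kappa(2|x|))(e^L+|f'|)$. Thus $f''\ge e^L$, and the bracket in (7) is nonnegative whenever $s\le2|x|$. We check $\Psi_y(x)\le f(y)$ in three cases.

- If $x\ge y$, then $\Psi_y$ is nonincreasing on $[y,x]$.
- If $|x|\le y$, then $0\le s\le L$ and $f(y)\ge f(x)$. Hence
$$f(y)-f(x)-f'(x)se^{-s}\ge e^{-s}\big[f(y)-f(x)-f'(x)s\big]\ge s^2/2\ge s-1+e^{-s}.$$
- If $x<-|y|$, then $\Psi_y$ is nondecreasing on $[x,-|y|]$, and the earlier cases cover the point $-|y|$.

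By Lemma 2, $K(\lambda)\le\frac L2e^{L+\omega(L/2)}$. Finally, $\omega(L/2)=\frac L2+\frac12\int_0^L\kappa=(\frac12+o(1))e^L/L$.

**Lower bound.** Let $L$ be large, and set

$$J=\lceil L^2\rceil,\qquad\Delta=\frac{L}{4J},\qquad d_j=\frac L4+j\Delta,\qquad n=\lceil e^L\rceil,\qquad\varepsilon=\frac\Delta n.$$

A position consists of a mover and a deficit $d$, initially $d_0$. The mover's nominal value is $\frac12-d/L$. At $d\in[d_j,d_{j+1})$ the mover has two actions:

- The *ordinary* action keeps the same mover and raises the deficit to $d+\varepsilon$.
- The *rare* action makes the opponent the mover, with deficit $d'=d_{\max(j-1,0)}$.

The mover loses at deficit $d_J=L/2$. After $H$ moves the game stops and pays the nominal values. The anchor's odds on the rare action are $\varepsilon/(d+d')$. This makes the nominal value a martingale, so it is the true anchor value.

Under piKL the odds on the rare action are

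$$\frac{\varepsilon e^{d+d'+\varepsilon}}{d+d'}\ge q_j:=\frac{\varepsilon e^{2d_j-\Delta}}L,\qquad\text{where }q_j\le\Delta/L.$$

Ignore the cap $H$ for now. Starting at $d_j$, the probability $p_j$ of $n$ consecutive ordinary actions satisfies, uniformly in $j$,

$$p_j\le(1+q_j)^{-n}=\exp\big(-(1-o(1))\Delta e^{2d_j}/L\big)\le\tfrac12.$$

The successive levels $d_j$ that are visited form a birth-and-death chain with upward probabilities $p_j$. By the gambler's ruin formula, the chance of reaching $d_J$ from $d_1$ before returning to $d_0$ is at most

$$\prod_{j=1}^{J-1}\frac{p_j}{1-p_j}\le2^J\exp\Big(-\frac{1-o(1)}L\sum_{j=1}^{J-1}\Delta e^{2d_j}\Big)=\exp\Big(-\big(\tfrac12-o(1)\big)\frac{e^L}L\Big).$$

The expected number of moves is at least the reciprocal of this bound.

At each move the rare action has anchor probability at least $\varepsilon/(2L)$, and piKL at least doubles that probability. By Pinsker's inequality, each move contributes at least $e^{-O(L)}$ to the divergence. Letting $H\to\infty$ completes the proof. ∎

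### A.4 The extremal potential

One function drives both Theorem 2 and Theorem 3.

**Lemma 3.** Let $m=1/w(\lambda)-1$. There are points $0<\alpha<\beta<L$ and a $C^2$ function $f$ on $(0,L)$ such that $f''=\max\{f'^2,\,m-2f'\}$ and

$$f'(x)=-\frac1x\ \text{ on }(0,\alpha],\qquad f''+2f'=m\ \text{ on }[\alpha,\beta],\qquad f'(x)=\frac1{L-x}\ \text{ on }[\beta,L).$$

*Proof.* Take $\theta$ from (3) and let $\rho=\tanh(\theta/2)$. Then

$$m=\rho^{-2}-1,\qquad e^\theta=\frac{1+\rho}{1-\rho},\qquad\sinh\theta=\frac\rho{1+\rho}+\frac\rho{1-\rho}.$$

Set $\alpha=\rho/(1+\rho)$ and $\beta=\alpha+\theta$, so that $L-\beta=\rho/(1-\rho)$. On $[\alpha,\beta]$ define

$$f'(x)=\frac m2-\frac{e^{-2(x-\alpha)}}{2\alpha^2}.$$

Its endpoint values are $-(1+\rho)/\rho=-1/\alpha$ and $(1-\rho)/\rho=1/(L-\beta)$, which match the outer pieces. These values are the two roots of $h^2=m-2h$, so $f''$ is continuous as well. Since $f'$ is increasing, each piece uses the larger of $f'^2$ and $m-2f'$. ∎

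### A.5 Proof of Theorem 2

Write $w_i=w(\lambda_i)$ and $W=\sum_iw_i>1$. Take $f_i,m_i,\alpha_i,\beta_i$ from Lemma 3, and let $D$ bound the oscillation of every $f_i$ on $[\alpha_i,\beta_i]$. For a small $\varepsilon>0$, fixed below, define $\varepsilon_i,\delta,b,\gamma$ by

$$\varepsilon_i=\varepsilon\sqrt{w_i},\qquad\delta=\frac{(W-1)\varepsilon^2}8,\qquad b=\frac{\log2N}\delta,\qquad\frac\gamma{1-\gamma}=\frac{\varepsilon^2e^{-b-D}}N.$$

None of these depends on $H$.

**The game.** In round $t$, each active player chooses a sign $\sigma_i^t\in\{\pm1\}$. A player observes only its own past signs and the fact that it is asked to move. Its signs determine a walk started at $x_i^0=\alpha_i$:

$$y_i^t=x_i^{t-1}+\varepsilon_i\sigma_i^t,\qquad x_i^t=\text{the point of }[\alpha_i,\beta_i]\text{ nearest to }y_i^t.$$

For small $\varepsilon$, every $y_i^t$ lies in a fixed compact subinterval of $(0,L_i)$. Define

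$$r_i^t=e^{f_i(x_i^t)-f_i(y_i^t)}=\begin{cases}y_i^t/\alpha_i&\text{if }y_i^t<\alpha_i,\\ (L_i-y_i^t)/(L_i-\beta_i)&\text{if }y_i^t>\beta_i,\\ 1&\text{otherwise.}\end{cases}$$

At the start, chance secretly selects one of $N+1$ modes.

*Solo mode $i$* has probability $(1-\gamma)/N$, and only Player $i$ is active. After round $t<H$, the game continues with probability $r_i^t$. Otherwise it ends, with payoff $0$ if $y_i^t<\alpha_i$ and payoff $1$ if $y_i^t>\beta_i$. After round $H$ it pays $y_i^H/L_i$.

*The joint mode* has probability $\gamma$. All players are active and the payoff is $0$. Let

$$A_j^t=\sum_{k\le t}\log(1+\varepsilon_j\sigma_j^k),\qquad F_i^t=\sum_{k\le t}\big[f_i(y_i^k)-f_i(x_i^{k-1})\big],\qquad S_i^t=\sum_{j\ne i}A_j^t-F_i^t-\delta t.$$

After round $t<H$, the game continues if and only if $S_i^t\ge-b$ for every $i$.

**Step 1: each player is almost certain that it is alone.** Work under the anchor, with all signs drawn in advance. Fix Player $i$'s first $t$ signs. In solo mode $i$, round $t+1$ is reached with probability

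$$R_i^t=\prod_{k\le t}r_i^k=e^{f_i(x_i^t)-f_i(x_i^0)-F_i^t}\ge e^{-D-F_i^t}.$$

The variable $\exp(\sum_{j\ne i}A_j^t)$ has mean one and is independent of Player $i$'s signs. By Markov's inequality, round $t+1$ is reached in the joint mode with probability at most

$$\Pr\Big(\sum_{j\ne i}A_j^t\ge F_i^t+\delta t-b\Big)\le e^{b-\delta t-F_i^t}\le e^{b+D-\delta t}R_i^t. \tag{8}$$

By the choice of $\gamma$, the joint mode has anchor posterior at most $\varepsilon^2$ at every information set.

**Step 2: the searchers' actions.** The termination lottery in solo mode $i$ preserves the mean of the walk. By backward induction, the anchor's expected payoff in that mode after the choice $\sigma_i^t$ is $y_i^t/L_i$. Step 1 then gives

$$\big|Q(\pm1)-\lambda_i(x_i^{t-1}\pm\varepsilon_i)\big|\le\varepsilon^2.$$

By responsiveness, the searcher's sign has mean $\varepsilon_i+o(\varepsilon)$. The error is uniform over information sets and over $H$.

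**Step 3: the searchers keep the joint mode going.** Condition on the joint mode and the past under $P^\pi$. Taylor expansion gives, uniformly,

$$\mathbb E[A_j^t-A_j^{t-1}]=\varepsilon_j^2-\tfrac12\varepsilon_j^2+o(\varepsilon^2)=\tfrac12w_j\varepsilon^2+o(\varepsilon^2),$$

$$\mathbb E[F_i^t-F_i^{t-1}]=\varepsilon_i^2\big(f_i'+\tfrac12f_i''\big)(x_i^{t-1})+o(\varepsilon^2)=\tfrac12(1-w_i)\varepsilon^2+o(\varepsilon^2).$$

The second line uses $m_iw_i=1-w_i$. Hence $S_i$ has drift $\frac12(W-1)\varepsilon^2-\delta+o(\varepsilon^2)$.

Fix $\varepsilon$ so small that this drift is at least $\delta$, that $\delta\le1$, and that the increments of $S_i$ lie in $[-1,1]$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $e^{-\delta S_i^t}$, stopped when the game ends, is a supermartingale. Thus $S_i$ falls below $-b$ with probability at most $e^{-\delta b}=1/(2N)$. A union bound shows that round $H$ is played with probability at least $\gamma/2$.

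**Step 4: anchor games end quickly.** In the joint mode, (8) bounds the probability of reaching round $H$ by $e^{b+D-\delta(H-1)}$.

In solo mode $i$, any run of $\lceil(\beta_i-\alpha_i)/\varepsilon_i\rceil+1$ negative signs includes a round with $y_i^t=\alpha_i-\varepsilon_i$. That round ends the game with probability $\varepsilon_i/\alpha_i$. Each block of this many rounds therefore ends the game with a fixed positive probability, so the length has an exponential tail.

For the event $E$ that round $H$ is played, data processing now gives

$$\mathrm{KL}(P^\pi\|P^\tau)\ge P^\pi(E)\log\frac1{P^\tau(E)}-\log2=\Omega(H).$$

For constant-sum payoffs, divide $1-u_i$ equally among the inactive players in solo mode $i$, and pay everyone $1/N$ in the joint mode. All four steps are unchanged. ∎

**Remark.** The actions can be made public, as they are in Hanabi. Deal each player a private fair sign every round, and let $\sigma_i^t$ be its product with the player's public action. Inactive players learn privately that they are inactive and make moves with no effect. Under the anchor, the other players' public actions are independent noise, so the proof still applies.

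### A.6 From one player to many

Consider piKL or fixation search with coefficient $1/L$. A **certificate of strength $m$** is a $C^1$ function $f$ on $[0,L]$ such that $e^{-f}$ is concave and (6) holds at every decision. If $f$ is piecewise $C^2$, the concavity condition reads $f''\ge f'^2$.

**Proposition 1.** If each player has a certificate of strength $m_i>0$ and $\sum_i1/(1+m_i)\le1$, then the profile is stable.

*Proof.* **Step 1: creating slack.** Replace a certificate $f$ by $\Phi\circ f$, where $\Phi(z)=-\log(e^{-z}-c_0)$ and $c_0=\frac12\min e^{-f}$. The function $e^{-f}-c_0$ is still positive and concave. On the range of $f$, the map $\Phi$ is convex and $\min\Phi'>1$. Since

$$\mathbb E_\pi\Phi(f(X))-\Phi(f(x))\ge\Phi'(f(x))\big(\mathbb E_\pi f(X)-f(x)\big),$$

the strength strictly increases. We may therefore fix numbers $n_i>0$ with $q:=\sum_i1/(1+n_i)<1$ and certificates $f_i$ of strength greater than $n_i$.

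**Step 2: actions.** We claim that there is a constant $\Gamma$ such that, at every decision of Player $i$ and for every action distribution $\mu$,

$$\mathbb E_\mu f_i(X)-f_i(x)\ge n_i\,\mathbb E_\mu\log\frac\pi\tau-\Gamma\,\mathrm{KL}(\mu\|\pi). \tag{9}$$

In this step, constants depend only on the rules and certificates. The weight function, $e^s$ or $\varphi(s)$, and its derivative lie between positive constants on $[-L_i,L_i]$. So $\pi/\tau$ lies between positive constants, and

$$\mathrm{KL}(\pi\|\tau)\ge c_1\operatorname{Var}_\tau(\pi/\tau)\ge c_2\,\mathbb E_\tau s^2.$$

Let $Y=f_i(X)-f_i(x)-n_i\log(\pi/\tau)$. The slack from Step 1 gives $\mathbb E_\pi Y\ge c_3\,\mathbb E_\tau s^2$. Lipschitz continuity gives $|Y|\le C_1(|s|+\mathbb E_\tau|s|)$. Thus $Y$ is bounded and $\mathbb E_\pi Y^2\le C_2\,\mathbb E_\pi Y$. For large $\Gamma$,

$$\mathbb E_\pi e^{-Y/\Gamma}\le1-\mathbb E_\pi Y/\Gamma+\mathbb E_\pi Y^2/\Gamma^2\le1.$$

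Applying (4) to $-Y/\Gamma$ proves (9).

**Step 3: observations.** Player $i$'s *record* is the sequence $(I_1,a_1,I_2,a_2,\dots,\text{end})$ of its information sets and actions. Give each prefix the value $L_i\,\mathbb E_{P^\tau}[u_i\mid\text{prefix}]$. By perfect recall, a prefix ending in $I$ is determined by $I$. Its value is therefore the $x$ of that decision, and appending an action changes the value to $X$.

Call the symbols other than actions *observations*. Suppose an observation has conditional law $\nu$ under the anchor and changes the value from $x$ to $X'$. Then $\mathbb E_\nu X'=x$, and concavity gives $\mathbb E_\nu e^{f_i(x)-f_i(X')}\le1$. By (4), every law $\mu$ for this observation satisfies

$$\mathbb E_\mu f_i(X')-f_i(x)\ge-\mathrm{KL}(\mu\|\nu). \tag{10}$$

**Step 4: summing over players.** Let $M$ be any distribution on the support of $P^\tau$. Let $A_i$ be the $M$-expected sum of $\log(\pi/\tau)$ over Player $i$'s actions. With $A=\sum_iA_i$ and $B=\mathrm{KL}(M\|P^\pi)$, we have $\mathrm{KL}(M\|P^\tau)=A+B$.

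Define

$$B_i=\sum_{I\text{ of Player }i}M(I)\,\mathrm{KL}\big(M(\cdot\mid I)\,\|\,\pi(\cdot\mid I)\big).$$

The chain rule on the game tree and convexity give $0\le B_i\le B$.

Let $O_i$ be the $M$-expected sum, over the observations in Player $i$'s record, of the conditional divergences of $M$ from $P^\tau$. By the chain rule, the divergence between the two laws of the record is $A_i+B_i+O_i$. Data processing bounds this by $A+B$, so

$$O_i\le A+B-A_i.$$

Let $D$ bound the oscillation of every $f_i$. Summing (9) and (10) along the record under $M$ gives $D\ge n_iA_i-\Gamma B_i-O_i$. Therefore

$$(1+n_i)A_i\le A+(1+\Gamma)B+D.$$

Dividing by $1+n_i$ and summing over $i$ gives $(1-q)A\le q\big((1+\Gamma)B+D\big)$. So there are constants $C_3\ge0$ and $C_4\ge1$, independent of the game, with

$$\mathrm{KL}(M\|P^\tau)\le C_3+C_4\,\mathrm{KL}(M\|P^\pi).$$

Taking $M=P^\pi$ bounds the whole-game divergence. For an event with $P^\pi(E)>0$, taking $M=P^\pi(\cdot\mid E)$ gives

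$$\log\frac1{P^\tau(E)}\le C_3+C_4\log\frac1{P^\pi(E)},$$

which is the required bound on events. ∎

### A.7 Proof of Theorem 3

By continuity of $w$, choose $\tilde\lambda_i<\lambda_i$ with $\sum_iw(\tilde\lambda_i)<1$. The function of Lemma 3 for $\tilde\lambda_i$ is defined on an interval longer than $L_i$. Restrict it to a closed subinterval of length $L_i$ and translate that subinterval to $[0,L_i]$.

The result satisfies $f''\ge f'^2$ and $f''+2f'\ge m_i$, where $m_i=1/w(\tilde\lambda_i)-1$. By Lemma 1 it is a certificate of strength $m_i$, and Proposition 1 applies. ∎

### A.8 Proof of Theorem 4

Let $G$ be piecewise continuous and bounded away from zero, with $G(h)\ge h^2$. Put $T(h)=\int_h^\infty dz/G(z)$. If $T(-\infty)>L$, choose $L'$ strictly between them and define $f$ on $[0,L]$ by $T(f'(x))=L'-x$. Then $f''=G(f')\ge f'^2$.

Every $y\in[0,L]$ satisfies $y-x\le\min\{L,T(f'(x))\}$. By Lemma 2, $f$ is a certificate of strength $m$ provided that

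$$G(h)+h\ge(m-h)_+\,\kappa\big(\min\{L,T(h)\}\big)\qquad\text{for all }h. \tag{11}$$

**Any number of players.** Let $k=\kappa(L)$ and $m=16/(kL^2)=16/z$, where $z=L(e^L-1)$. Take

$$G(h)=\max\{h^2,\ km-(k+1)h\}.$$

Then (11) holds. The two branches meet at $-\sqrt{km}\,e^t$ and $\sqrt{km}\,e^{-t}$, where $2\sqrt{km}\sinh t=k+1$. Integrating and using $t>\tanh t$,

$$T(-\infty)=\frac2{\sqrt{km}}\Big(\cosh t+\frac t{\sinh t}\Big)>\frac2{\sqrt{km}}\Big(\cosh t+\frac1{\cosh t}\Big)\ge\frac4{\sqrt{km}}=L.$$

Since $1/(1+m)=z/(16+z)$, Proposition 1 gives the first claim.

For $L<4$ we have $\kappa(L)\le(1-L/4)^{-2}$, because the Taylor coefficients satisfy $1/(j+1)!\le(j+1)/4^j$. Thus $z\le(\lambda-\frac14)^{-2}$. If $\lambda\ge(1+\sqrt{N-1})/4$, then $z\le16/(N-1)$ and $z/(16+z)\le1/N$. This gives the second claim.

**Two players.** Let $m=1$ and $L\le2.5$, and take

$$G(h)=\begin{cases}h^2&h\ge5/8,\\ 3.2-4.2h&1/20\le h<5/8,\\ \max\{h^2,\ 4.5-5.5h\}&h<1/20.\end{cases}$$

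This satisfies $G(h)\ge h^2$. We check (11) on each piece.

- On the first piece, $T(h)=1/h$. The case $h\ge1$ is immediate. For $h<1$ it suffices that $(1-h)e^{1/h}\le2$. The left side is decreasing and is below $1.86$ at $h=5/8$.
- On the second piece, $T(h)\le T(1/20)=1.6+(\log5.2)/4.2\in(1.992,1.993)$. Here $G(h)+h=3.2(1-h)$, and $\kappa(2)<3.2$.
- On the third piece, $G(h)+h\ge4.5(1-h)$, and $\kappa(2.5)<4.5$.

The branches of the third piece meet at $-h_0$, where $h_0=(5.5+\sqrt{48.25})/2\approx6.223$. Hence

$$T(-\infty)=T(1/20)+\frac1{5.5}\log\frac{h_0^2}{4.225}+\frac1{h_0}>1.992+0.402+0.160>2.5.$$

Both players therefore have certificates of strength $1$, and Proposition 1 applies. ∎
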